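\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ub}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\mer}{\mathcal{E}}
\newcommand{\ris}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}

\title{Exact order of the risk for least squares estimators of Sobol' sensitivity indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobol' indices are commonly computed from an orthogonal expansion fitted by ordinary least squares on a random design. Panin bounded the risk of these estimates by the relative risk of the expansion. We show that the same estimates are much more accurate than the expansion, and we prove a second-order risk bound for every orthonormal tensor system. For $N$ Legendre or trigonometric regressors, $n$ observations and noise level $\sigma$, the worst quadratic risk over a ball of $p$-smooth functions of $d$ variables has the exact order
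\[
(N^{-2p/d}+\sigma^2N/n)^2+(N^{-2p/d}+\sigma^2)/n .
\]
In the noiseless trigonometric case the rate improves from $(n/\ln n)^{-2p/d}$ to $n^{-4p/d}+n^{-1-2p/d}$. Chebyshev regressors produce an additional boundary term, which we determine up to a logarithmic factor for $N\le n^{1-\delta}$.

\medskip\noindent
\textbf{Keywords:} global sensitivity analysis, Sobol' indices, polynomial chaos, random design.
\end{abstract}

\tableofcontents

\section{Introduction}

Simulation codes usually have many inputs, and only some of them matter. Global sensitivity analysis measures their importance, most often by Sobol' indices, which divide the output variance among groups of inputs \cite{Sobol}. When runs are expensive, the standard practice is to fit an orthogonal expansion, or \emph{metamodel}, by least squares and to read the indices off its coefficients \cite{Sudret}. This paper determines how accurate that practice is.

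\subsubsection*{Accuracy of indices based on metamodels}

Panin \cite{Panin} proved that the error of an index is at most the relative $L^2$ error of the metamodel, and that equality can occur. For least squares with $N$ regressors and $n$ random points, Theorem~6 of \cite{Panin} then gives
\begin{equation}\label{eq:old}
\E(\hat S-S)^2\le \frac{1.2\,\|e_N\|^2+4\sigma^2N/n}{D}+2n^{-r}.
\end{equation}
Here $D$ is the output variance, $e_N$ is the truncation error, and $r$ comes from Condition~\ref{c:log} below. The resulting rates are listed in Table~\ref{tab}. We know of no sharper published rates for these estimators.

Other estimators of Sobol' indices from a single sample are asymptotically normal at the parametric rate, which corresponds to a squared error of order $n^{-1}$ \cite{DaVeiga,Dette}. Bias corrections for quadratic functionals of a noisy signal are classical \cite{Laurent}.

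Closest to our approach is the work on \emph{linear} functionals of a least squares fit. Their truncation bias is a product of two approximation errors, and they also have an ``own observation'' bias; see Newey and Robins \cite{Newey}. Portier and Segers \cite{Portier} showed that the integral of a noiseless fit has an error of order $\|e_N\|/\sqrt n$ in probability, under a leverage condition that forces $N=o(\sqrt n)$. The best noiseless rates require $N$ proportional to $n$. The stability theory of Cohen, Davenport and Leviatan \cite{Cohen}, on which \eqref{eq:old} rests, does not reach that range.

\subsubsection*{Contribution}

We keep the estimator and the design of \cite{Panin}. We assume in addition that the noise has a fourth moment.

Theorem~\ref{th:exp} expands the error of an index to first order, for any metamodel, with a remainder of at most the squared relative error. Theorem~\ref{th:gen} uses this to replace the main term of \eqref{eq:old} by its square, plus terms that are small compared with \eqref{eq:old}, for any orthonormal tensor system.

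The main results are Theorems~\ref{th:main} and~\ref{th:exact}. They give upper and lower risk bounds for the three systems studied in \cite{Panin}. Every least squares rate of that paper improves by a power of $n$. The bounds match up to constants, except in the noiseless Chebyshev case. There they match up to a logarithmic factor for $N\le n^{1-\delta}$. In this range Chebyshev regressors are polynomially worse than trigonometric ones if $d\ge3$ and $p>1$, although \eqref{eq:old} gives both the same rate.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\caption{Quadratic risk of least squares indices for $p$-smooth functions. The exponent $\chi>2p/d$ is given in \eqref{eq:chi}.}\label{tab}
\begin{tabular}{|l|l|c|c|c|}\hline
\multicolumn{2}{|c|}{} & Legendre & Chebyshev & Trigonometric\\\hline
noiseless & \cite{Panin} & $(n/\ln n)^{-p/d}$ & $(n/\ln n)^{-2p/d}$ & $(n/\ln n)^{-2p/d}$\\
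 & here & $n^{-2p/d}+n^{-1-p/d}$ & $n^{-\chi+o(1)}$ & $n^{-4p/d}+n^{-1-2p/d}$\\\hline
noisy & \cite{Panin} & $n^{-\frac{2p}{2p+d}}+(n/\ln n)^{-p/d}$ & \multicolumn{2}{c|}{$n^{-\frac{2p}{2p+d}}$}\\
 & here & $n^{-1}+n^{-2p/d}$ & \multicolumn{2}{c|}{$n^{-1}+n^{-\frac{4p}{2p+d}}$}\\\hline
\end{tabular}
\end{table}

Several ideas in the proofs are borrowed. Bernstein's and Remez's inequalities are combined as in Kovrijkine \cite{Kovrijkine}, here with a maximal function of Peetre's type. Lemma~\ref{le:norm} is a sample compression argument \cite{Floyd}. Leverage scores describe the risk of least squares in Mourtada \cite{Mourtada}. Bounding a moment by a small multiple of itself through a variance inequality follows Gloria and Otto \cite{Gloria}.

Section~\ref{s:def} fixes the setting, Section~\ref{s:risk} states the bounds, and Section~\ref{s:rates} derives the rates. All proofs are in Appendix~\ref{s:proofs}.

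\section{Sobol' indices}\label{s:def}

\subsection{Variance decomposition}

Let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be a known probability measure on $\R^d$. We write $\|\cdot\|_q$ for the norm of $L^q(\mu)$, and $\|\cdot\|$ and $\la\cdot,\cdot\ra$ for the norm and inner product of $L^2(\mu)$. A function $f\in L^2(\mu)$ has a unique orthogonal decomposition $f=\sum_{\ub\subseteq\{1,\dots,d\}}f_\ub$, in which $f_\ub$ depends only on the variables in $\ub$ and has mean zero in each of them.

Let $D=\V_\mu[f]>0$. For a family $\cA$ of nonempty sets put
\[
\Pi f=\sum_{\ub\in\cA}f_\ub,\qquad S=\|\Pi f\|^2/D .
\]
The family $\{\ub\}$ gives the Sobol' index of $\ub$, and the family of sets that meet $\ub$ gives its total-effect index. All results below cover both.

With $S$ fixed at the index of $f$, define the operator $\Gamma v=\Pi v-S\,(v-\E_\mu v)$. It is self-adjoint, its spectrum lies in $[-S,1-S]$, and
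\[
\Gamma1=0,\qquad \la\Gamma f,f\ra=0,\qquad \|\Gamma f\|^2=DS(1-S).
\]

\subsection{Least squares metamodels}

Let $\Psi_\alpha(x)=\prod_j\psi^{(j)}_{\alpha_j}(x_j)$ be products of $\mu_j$-orthonormal functions with $\psi_0^{(j)}=1$. Let $V_N$ be spanned by $N$ of them, including the constant, and let $P$ be the orthogonal projection onto $V_N$. Each $\Psi_\alpha$ is an eigenvector of $\Gamma$, so $P$ commutes with $\Gamma$. Put $f_N=Pf$, $e_N=f-f_N$ and
\[
\phi_x=\sum_{\Psi_\alpha\in V_N}\Psi_\alpha(x)\Psi_\alpha,\qquad k_N(x)=\|\phi_x\|^2,\qquad K_N=\sup_xk_N(x)\ge N .
\]
Then $\la v,\phi_x\ra=v(x)$ for $v\in V_N$.

We observe $f(X_i)+\eta_i$ for $i=1,\dots,n$. The points $X_i$ are i.i.d.\ with law $\mu$. The errors $\eta_i$ are i.i.d., centered and independent of the points, with $\E\eta_i^2=\sigma^2\ge0$ and $\E\eta_i^4=\sigma_4^4<\infty$. The normalized information matrix is the operator $Gv=n^{-1}\sum_iv(X_i)\phi_{X_i}$ on $V_N$. The ordinary least squares fit is $\hat f=f_N+u$, where
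\[
u=u_e+u_\eta,\qquad u_e=G^{-1}\frac1n\sum_ie_N(X_i)\phi_{X_i},\qquad u_\eta=G^{-1}\frac1n\sum_i\eta_i\phi_{X_i}.
\]
The estimate $\hat S$ is the index of $\hat f$. If $G$ is singular or $\hat f$ is constant, $\hat S$ takes any fixed value in $[0,1]$.

We call the following three systems \emph{classical}. Each uses all $\alpha\in\{0,\dots,M-1\}^d$ for some $M\ge2$, so that $N=M^d$. The values of $K_N$ are computed in \cite[Section~4.1]{Panin}.
\begin{itemize}
\item Legendre polynomials with the uniform measure on $[-1,1]^d$. Here $K_N=N^2$.
\item Chebyshev polynomials with the arcsine measure on $[-1,1]^d$. Here $K_N\le2^dN$.
\item The functions $1,\sqrt2\sin2\pi x,\sqrt2\cos2\pi x,\dots$ with the uniform measure on $[0,1]^d$ and $M$ odd. Here $K_N=N$.
\end{itemize}

\section{Risk of the estimated indices}\label{s:risk}

We first treat a fixed metamodel, and then average over the design and the noise.

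\subsection{Error bounds}

\begin{theorem}\label{th:exp}
Let $\hat f\in L^2(\mu)$ be arbitrary, let $\hat S$ be its index, and put $\mer^2=\|f-\hat f\|^2/D$. Then
\[
-S\,\mer^2\le\hat S-S-\frac2D\la\Gamma f,\hat f-f\ra\le(1-S)\,\mer^2 .
\]
\end{theorem}

The bound $|\hat S-S|\le\mer$ of \cite{Panin} is thus of the right order only when a fixed share of the error points along $\Gamma f$. The truncation error hardly does so. Put $g_N=\Gamma f_N=P\Gamma f$, so that $\|g_N\|^2\le DS(1-S)$. For $\hat f=f_N+u$ with $u\in V_N$ we have $\la\Gamma f,\hat f-f\ra=\la g_N,u\ra-\la\Gamma e_N,e_N\ra$. Hence
\begin{equation}\label{eq:lin}
\big|D(\hat S-S)-2\la g_N,u\ra\big|\le3\|e_N\|^2+\|u\|^2 .
\end{equation}

\subsection{Risk bounds}

\subsubsection{General systems}

The bound \eqref{eq:old} is proved under the following condition.

\begin{condition}\label{c:log}
For some $r>0$, $\;K_N\le\dfrac{3\ln(3/2)-1}{2+2r}\cdot\dfrac n{\ln n}$.
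\end{condition}

\begin{theorem}\label{th:gen}
Under Condition~\ref{c:log}, for every $f\in L^4(\mu)$ and with an absolute constant $C$,
\begin{multline*}
\E(\hat S-S)^2\le\frac C{D^2}\bigg\{\Big(\|e_N\|^2+\sigma_4^2\frac Nn\Big)^2+\frac{\|g_Ne_N\|^2+\sigma^2\|g_N\|^2+\|e_N\|_4^4}n\\
+\frac{K_N^2}{n^2}\|g_N\|^2\|e_N\|^2\bigg\}+2n^{-r}.
\end{multline*}
\end{theorem}

If $|f|\le L$, then $\|g_Ne_N\|^2+\|e_N\|_4^4\le5L^2K_N\|e_N\|^2$. For such $f$ and a fixed noise law, the expression in braces is therefore $o(\|e_N\|^2+\sigma^2N/n)$ as $N\to\infty$ and $\|e_N\|\to0$.

\subsubsection{Classical systems}

In the noiseless case $N$ should be as large as possible. Then the logarithm in Condition~\ref{c:log} and the last term in braces both become obstacles. Our main upper bound deals with both.

\begin{condition}\label{c:lin}
The system is classical and $n\ge C_0K_N$, where $C_0$ is a sufficiently large constant that depends only on $d$.
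\end{condition}

\begin{theorem}\label{th:main}
Let $|f|\le L$ and $\eps_N=\min_{v\in V_N}\|f-v\|_\infty$. Under Condition~\ref{c:lin}, with $C=C(d)$,
\[
\E(\hat S-S)^2\le\frac C{D^2}\bigg\{\Big(\eps_N^2+\sigma_4^2\frac Nn\Big)^2+\frac{L^2\eps_N^2+\sigma^2DS(1-S)}n+b^2L^2\eps_N^2\bigg\}.
\]
Here $b=0$ for the Legendre and trigonometric systems, and $b=N/n$ for the Chebyshev system. If $N\le n^{1-\delta}$ with $\delta\in(0,1)$, the Chebyshev bound also holds with $b=N(\ln M)^{d+1}/(nM)$ and $C=C(d,\delta)$.
\end{theorem}

No smoothness is assumed, and there is no term $n^{-r}$. For univariate Legendre polynomials, the order $n\asymp N^2$ in Condition~\ref{c:lin} is also essentially necessary for stability \cite{Xu}.

\subsubsection{Tightness of risk bounds}

Let $p=m+\beta$ with an integer $m\ge0$ and $\beta\in(0,1]$. The class $\mathcal F_p$ consists of the functions with $D\ge1$ whose derivatives of orders $0,\dots,m$ are bounded by $L$ and whose derivatives of order $m$ are $\beta$-H\"older with constant $L$. In the trigonometric case this is required of the periodic extension. Put
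\begin{gather*}
\ris=\sup_{f\in\mathcal F_p}\E(\hat S-S)^2,\\
\cB=\Big(N^{-2p/d}+\sigma^2\frac Nn\Big)^2+\frac{N^{-2p/d}+\sigma^2}n,\qquad \cB'=\frac{N^{2-2(p+1)/d}}{n^2}.
\end{gather*}

\begin{theorem}\label{th:exact}
Let $d\ge2$, and let $\cA$ contain some but not all nonempty sets. Let the noise be Gaussian with $0\le\sigma\le1$, and let $L$ exceed a constant $L_0(p,d)$. Under Condition~\ref{c:lin} the following bounds hold, with constants that depend only on $p,d,L,\delta$.
\begin{enumerate}
\item For the Legendre and trigonometric systems, $\ris\asymp\cB$.
\item For the Chebyshev system, $\cB\lesssim\ris\lesssim\cB+N^{2-2p/d}/n^2$. If $N\le n^{1-\delta}$, then
\[
\cB+\cB'\lesssim\ris\lesssim\cB+\cB'(\ln N)^{2d+2}.
\]
\end{enumerate}
\end{theorem}

\section{Asymptotic rates}\label{s:rates}

We now choose $N$ in Theorem~\ref{th:exact}, subject to Condition~\ref{c:lin}.

\subsection{Noiseless case}

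For $\sigma=0$ the quantity $\cB=N^{-4p/d}+N^{-2p/d}/n$ decreases in $N$. The best choice is thus $N\asymp\sqrt n$ for Legendre and $N\asymp n$ for trigonometric regressors. It gives, respectively,
\[
\min_N\ris\asymp n^{-2p/d}+n^{-1-p/d}\qquad\text{and}\qquad\min_N\ris\asymp n^{-4p/d}+n^{-1-2p/d}.
\]
For $p\ge d/2$ the second rate is $n^{-1-2p/d}$. This equals Bakhvalov's optimal mean squared error for a single integral of a $p$-smooth function, over all randomized designs \cite{Bakhvalov}.

For Chebyshev regressors put $M=n^a$ with $a\le1/d$. The three terms of $\cB+\cB'$ decay with exponents $4pa$, $1+2pa$ and $2-2(d-p-1)a$. Their minimum is largest at $a=1/(p+d-1)$ if $1\le p\le d-1$, and at $a=1/d$ otherwise. The largest value is
\begin{equation}\label{eq:chi}
\chi=\begin{cases}4p/d,&p\le1,\\ 4p/(p+d-1),&1\le p\le d-1,\\ 2(p+1)/d,&p\ge d-1.\end{cases}
\end{equation}
Every exponent below $\chi$ is therefore attained, and for fixed $\delta$ no choice $N\le n^{1-\delta}$ gives $o(n^{-\chi})$. If $d\ge3$ and $p>1$, then $\chi$ is smaller than the trigonometric exponent.

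\subsection{Noisy case}

For fixed $\sigma>0$ all three systems have $\ris\asymp(N^{-2p/d}+N/n)^2+1/n$. For Chebyshev and trigonometric regressors, $N\asymp n^{d/(2p+d)}$ is optimal and gives $n^{-1}+n^{-4p/(2p+d)}$. For Legendre regressors, $N\asymp\sqrt n$ is optimal and gives $n^{-1}+n^{-2p/d}$. In each case the parametric rate is reached if and only if $p\ge d/2$. The bound \eqref{eq:old} does not reach it for any $p$.

\section{Conclusion}

Least squares indices converge faster than the metamodel from which they are computed. Truncation affects them only at second order, and the sampling error enters at first order through a single linear functional.

The lower bounds concern this estimator under Condition~\ref{c:lin}, and they do not exclude faster rates for other estimators. The constant $C_0$ given by the proof is large. The noiseless Chebyshev risk for $N=n^{1-o(1)}$ remains open.

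\appendix
\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem~\ref{th:exp}}

1) Centering $f$ and $\hat f$ does not increase $\mer$ and changes nothing else, so let both be centered. If $\hat f=0$, then $\mer=1$, the linear term vanishes, and the claim says that $\hat S\in[0,1]$.

2) Otherwise put $v_1=f/\sqrt D$ and write $\hat f/\|\hat f\|=tv_1+v_2$ with $v_2\perp v_1$. Let $s=\|\hat f\|/\sqrt D$. Since $\la\Gamma v_1,v_1\ra=0$,
\[
\hat S-S=2t\la\Gamma v_1,v_2\ra+\la\Gamma v_2,v_2\ra,\qquad\frac2D\la\Gamma f,\hat f-f\ra=2s\la\Gamma v_1,v_2\ra .
\]
The difference equals $\la\Gamma w,w\ra$ with $w=(t-s)v_1+v_2$. Finally, $\|w\|^2=1-2st+s^2=\mer^2$, and the spectrum of $\Gamma$ lies in $[-S,1-S]$. \qed

\subsection{Proof of Theorem~\ref{th:gen}}

1) By \cite[Theorem~1]{Cohen}, in the form of \cite[Lemma~1]{Panin},
\begin{equation}\label{eq:chernoff}
\PP\{\|G-I\|>t\}\le2N\exp\big(-[(1+t)\ln(1+t)-t]\,n/K_N\big),\qquad0<t<1 .
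\end{equation}
Under Condition~\ref{c:log} the event $\|G-I\|>1/2$ thus contributes at most $2n^{-r}$ to the risk. On its complement $\|G^{-1}\|\le2$, and we use \eqref{eq:lin}.

2) Given the design, $\|u_\eta\|^2=\sum A_{ij}\eta_i\eta_j$ for a positive semidefinite matrix $A$ with trace $\tr G^{-1}/n$. Since $A_{ij}^2\le A_{ii}A_{jj}$, for every $g\in V_N$ we have
\begin{equation}\label{eq:noise}
\E_\eta\|u_\eta\|^4\le3\sigma_4^4\Big(\frac{\tr G^{-1}}n\Big)^2,\qquad\E_\eta\la g,u_\eta\ra^2=\frac{\sigma^2}n\la g,G^{-1}g\ra .
\end{equation}
This gives the two noise terms.

3) Put $\xi=n^{-1}\sum_ie_N(X_i)\phi_{X_i}$ and $\zeta=(G-I)g_N$. Then $\|u_e\|\le2\|\xi\|$ and
\[
\la g_N,u_e\ra=\la g_N,\xi\ra-\la\zeta,u_e\ra,\qquad\E\la g_N,\xi\ra^2=\|g_Ne_N\|^2/n .
\]
For the means $\bar a,\bar a'$ of $n$ i.i.d.\ centered pairs of vectors $(a,a')$, expanding the products gives
\[
\E\|\bar a\|^2\|\bar a'\|^2\le3n^{-2}\,\E\|a\|^2\,\E\|a'\|^2+n^{-3}\,\E\|a\|^2\|a'\|^2 .
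\]
We take $a=e_N(X)\phi_X$, with $a'=a$ and then with $a'=g_N(X)\phi_X-g_N$. Since $K_N\le n$,
\[
\E\|\xi\|^4\le3\|e_N\|^4+\frac{\|e_N\|_4^4}n,\qquad\E\|\zeta\|^2\|\xi\|^2\le\frac{5K_N^2}{n^2}\|g_N\|^2\|e_N\|^2+\frac2n\|g_Ne_N\|^2 .
\]
These are the remaining terms. \qed

\subsection{Proof of Theorem~\ref{th:main}}

Lemmas~\ref{le:norm}--\ref{le:local} show that the design controls $V_N$ near a given point, with a constant that has high moments. Lemmas~\ref{le:resample} and~\ref{le:loo} turn this into bounds for leave-one-out residuals. Lemma~\ref{le:cheb} computes the Chebyshev bias.

Condition~\ref{c:lin} holds throughout. The constants $c,C$ depend only on $d$ unless stated otherwise. They do not depend on $C_0$, which we enlarge finitely many times. In particular, the lemmas apply also to $n-1$ and $n+1$ points.

\medskip\noindent\textbf{Coordinates.}
In the two algebraic cases we replace each coordinate by $\pi^{-1}\arccos x_j$ and keep the letter $x$. In all three cases, each $v\in V_N$ is then a trigonometric polynomial on $\R^d$ of degree below $M$ in each $\pi x_j$. The density of $\mu$ on $[0,1]^d$ is $1$, or $\prod_j\frac\pi2\sin\pi x_j$ in the Legendre case. Its factors are concave. Hence, for boxes $Q\subseteq Q'$ and measurable $E\subseteq Q$, with $|\cdot|$ denoting volume,
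\begin{equation}\label{eq:box}
\mu(Q)\ge(|Q|/|Q'|)^2\mu(Q'),\qquad\mu(E)\le2^d\mu(Q)\,|E|/|Q| .
\end{equation}

Given $x$, let $\Omega=[0,1]^d$ in the algebraic cases. In the trigonometric case let $\Omega=x+[-\frac12,\frac12]^d$, with points read modulo $1$. Put
\[
B_\ell=B_\ell(x)=\{t\in\Omega:|t-x|_\infty\le2^\ell/M\},\qquad h(x)=\frac1{n\mu(B_0(x))}.
\]
The sides of $B_\ell$ are at least $\min(1,2^\ell/M)$ long, and $\mu(B_{\ell+1})\le4^d\mu(B_\ell)$. Since $B_\ell(t)\subseteq B_{\ell+1}(x)$ for $x\in B_\ell(t)$,
\begin{equation}\label{eq:fubini}
\int\frac{\mathbf 1\{t\in B_\ell(x)\}}{\mu(B_\ell(x))}\,d\mu(x)\le4^d\qquad\text{for all }t .
\end{equation}
For the constant density $h\le N/n$. In the Legendre case $h\le N^2/n$ and $h(x)\le C(N/n)\prod_j(\sin\pi x_j+1/M)^{-1}$. Integration gives
\begin{equation}\label{eq:h}
h\le\frac{K_N}n,\qquad\|h\|_{3/2}\le\frac{CN}n,\qquad\|h\|_q\le\frac{CK_N^{1-1/q}}n\quad(\text{Legendre},\ 3\le q\le6).
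\end{equation}

\medskip\noindent\textbf{Three classical facts.}
(F1) The projection $P$ is bounded on $L^q(\mu)$ uniformly in $M$. This holds for $1<q<\infty$ in the trigonometric and Chebyshev cases (M.~Riesz), and for $4/3<q<4$ in the Legendre case \cite{Pollard}. The univariate theorems extend to products by Fubini's theorem.

(F2) For a nonzero polynomial $T$ of total degree at most $\ell$ and a box $Q$, the set $\{|T|\le\vartheta\sup_Q|T|\}\cap Q$ has volume at most $4d\,\vartheta^{1/\ell}|Q|$ \cite{BG}. If $t^0$ is the center of $\Omega$, the substitution $s_j=\tan(\pi(t_j-t_j^0)/2)\in[-1,1]$ turns $v\in V_N$ into $T(s)\prod_j(1+s_j^2)^{-M}$ with $\deg T\le2dM$. Thus $\mu\{|v|\le\vartheta\sup|v|\}\le C\vartheta^{1/(2dM)}$ for $v\ne0$. By \eqref{eq:box} we can fix $R=R(d)\ge2$ such that
\begin{equation}\label{eq:remez}
\begin{aligned}
\mu\big(|T|<R^{-\ell}\textstyle\sup_Q|T|\;\big|\;Q\big)&\le(4e)^{-2}&&\text{if }\deg T\le\ell,\\
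\mu\big(|v|<R^{-\ell}\sup|v|\big)&\le(4e)^{-\ell/(dM)}&&\text{if }v\in V_N,\ \ell\ge2dM .
\end{aligned}
\end{equation}

(F3) Define $a$ by $2^a=6^dR$. Let $\omega>0$ be bounded on $\R^d$, with $\omega(t)\le(1+M|t-t'|_\infty)^a\omega(t')$. Then, with $C_1=C_1(d)$,
\[
\sup\omega|\partial^\alpha v|\le(C_1M)^{|\alpha|}\sup\omega|v|,\qquad v\in V_N .
\]
To see this, write $v=v*M^d\Theta(M\,\cdot)$, where $\Theta$ is a Schwartz function whose Fourier transform equals $1$ on $[-\pi,\pi]^d$. Differentiate the kernel once and iterate.

\begin{lemma}\label{le:norm}
Let $F$ be a normed function space of dimension $m$, and let $Z_1,\dots,Z_\nu$ be i.i.d. Suppose that $\PP\{v(Z_1)=0\}=0$ and $\PP\{|v(Z_1)|<\vartheta\|v\|_F\}\le\pi_0\le1$ for all $v\ne0$. Let $\nu\ge2(m+J)$. Then, with probability at least $1-(4\sqrt{\pi_0})^\nu$, every $v\in F$ satisfies $|v(Z_i)|\ge\vartheta\|v\|_F$ for at least $J$ indices.
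\end{lemma}

\begin{proof}
Almost surely any $m$ of the evaluations are linearly independent. If the conclusion fails, there is a set $\cI$ of more than $\nu-J$ indices such that the bounded polytope $\{v:|v(Z_i)|\le1,\ i\in\cI\}$ contains an element of norm above $1/\vartheta$. It then has a vertex $v$ of norm above $1/\vartheta$. The vertex is determined by $m$ equations $v(Z_i)=\pm1$, and $|v(Z_i)|<\vartheta\|v\|_F$ at the other indices of $\cI$, of which there are at least $\nu/2$. There are at most $4^\nu$ choices of $\cI$, the $m$ indices and the signs. Conditioning on the $m$ points shows that each choice has probability at most $\pi_0^{\nu/2}$.
\end{proof}

\noindent\textbf{Good levels.}
Fix $\tau\in(0,\frac1{2d}]$ with $2^aedC_1R\tau\le\frac12$, and call a cube of side $\tau/(2M)$ a \emph{cell}. Fix $x$. For $\ell\ge1$ let $\gamma_\ell$ be the least value of $n\mu$ on a cell contained in $B_\ell$. By \eqref{eq:box},
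\begin{equation}\label{eq:gamma}
\gamma_\ell\ge\gamma_*:=(\tau/2)^{2d}\,n/K_N,\qquad1/h(x)\le n\mu(B_{\ell+1})\le C4^{d\ell}\gamma_\ell .
\end{equation}
Enlarging $C_0$ makes $\gamma_*$ as large as we need.

If $\ell\le M/\tau$, cut $B_\ell$ into equal boxes, called \emph{tiles}, with sides between $\tau\ell/(2M)$ and $\tau\ell/M$. Let $F_\ell$ be the polynomials of total degree below $\ell$, and put $m_\ell=\ell^d$. If $\ell>M/\tau$, the only tile is $B_\ell=\Omega$, and we put $F_\ell=V_N$ and $m_\ell=N$. In both cases there are at most $C2^{d\ell}$ tiles, each contains $m_\ell$ non-overlapping cells, and $\dim F_\ell\le m_\ell$.

Level $\ell$ is \emph{full} if $B_\ell$ contains at least $\frac\ell{\ell+1}n\mu(B_\ell)$ design points. It is \emph{good} if it is full and, for each tile $Q$ and each $T\in F_\ell$, at least $J_\ell=\lceil\gamma_\ell/64\rceil$ design points of $Q$ satisfy $|T|\ge R^{-\ell}\sup_Q|T|$. Otherwise it is \emph{bad}. Let $\rho(x)$ be the supremum of the bad levels, and $0$ if there are none.

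\begin{lemma}\label{le:prob}
Condition on $\cI=\{i:X_i\in B_{\ell+1}\}$ and on the position of one point with index in $\cI$. Write $|\cI|=\beta n\mu(B_{\ell+1})$. If level $\ell+1$ is full, then level $\ell$ is bad with conditional probability at most $e^{-c\beta\ell\gamma_\ell}$. Consequently, $\rho(x)<\infty$ almost surely and $\PP\{\rho(x)=\ell\}\le e^{-c\ell\gamma_*}$.
\end{lemma}

\begin{proof}
1) Let $s=|\cI|$, and note that $\beta\ge\frac{\ell+1}{\ell+2}\ge\frac23$. The $s-1$ free points are i.i.d.\ with law $\mu(\cdot\,|B_{\ell+1})$. Their number $\nu$ in a tile is binomial with mean at least $\beta m_\ell\gamma_\ell/2$. Hence
\[
\nu\ge\beta m_\ell\gamma_\ell/4\ge2(m_\ell+J_\ell).
\]
This holds surely if $\ell>M/\tau$, and otherwise fails with probability at most $e^{-\beta\ell\gamma_\ell/16}$. Given such $\nu$, Lemma~\ref{le:norm} and \eqref{eq:remez} show that the tile fails with probability at most $e^{-\nu}$ if $\ell\le M/\tau$, and at most $e^{-\nu\ell/(2dM)}$ otherwise. Both are at most $e^{-c\beta\ell\gamma_\ell}$.

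2) If $B_\ell=\Omega$, level $\ell$ is full. Otherwise $B_\ell$ contains $2^\ell$ non-overlapping cells, so $s\ge2(\ell+1)^2$. The number of free points in $B_\ell$ has mean $\bar\nu=(1-1/s)\beta n\mu(B_\ell)\ge\beta2^{\ell-1}\gamma_\ell$. The number required for fullness is at most
\[
\frac{1-(\ell+1)^{-2}}{1-1/s}\,\bar\nu\le\Big(1-\frac1{2(\ell+1)^2}\Big)\bar\nu .
\]
By Chernoff's bound, fullness fails with probability at most $\exp(-\bar\nu/(8(\ell+1)^4))\le e^{-c\beta\ell\gamma_\ell}$.

3) For large $\gamma_*$, the union bound over the tiles is absorbed by halving $c$. For all large $\ell$ we have $B_{\ell+1}=\Omega$, so $\rho(x)<\infty$ by the Borel--Cantelli lemma. Finally, $\rho(x)=\ell\ge1$ implies that level $\ell$ is bad and level $\ell+1$ is full.
\end{proof}

\begin{lemma}\label{le:local}
There is $A=A(d)\ge1$ such that, if $\rho(x)=\ell$, every $v\in V_N$ satisfies
\[
\sup_{B_{\ell+1}}v^2\le A^{\ell+1}h(x)\,[v]_x^2,\qquad[v]_x^2:=\sum_{j\ge1}8^{-dj}\!\!\sum_{X_i\in B_j(x)}\!\!v(X_i)^2\le\sum_iv(X_i)^2 .
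\]
\end{lemma}

\begin{proof}
1) Put $k=\ell+1$, $\omega(t)=\max(1,2^{-k}M|t-x|_\infty)^{-a}$ and $v^*=\sup_{\R^d}\omega|v|$. This weight is admissible in (F3). By periodicity, and evenness in the algebraic cases, each value $v(t)$ is also taken at a point of $\Omega$ no farther from $x$. So the supremum may be restricted to $\Omega$.

2) Take $t\in\Omega$, the least $j\ge k$ with $t\in B_j$, and a tile $Q\ni t$ of level $j$. Then $\omega(t)\le2^a2^{-a(j-k)}$, and $\omega\ge2^{-a(j-k)}$ on $Q$. Let $T\in F_j$ be the Taylor polynomial of $v$ at $t$ if $j\le M/\tau$, and let $T=v$ otherwise. By (F3),
\[
\sup_Q|v-T|\le\frac{(d\tau jC_1)^j}{j!}\,2^{a(j-k)}v^*\le(edC_1\tau)^j\,2^{a(j-k)}v^* .
\]

3) Level $j$ is good, so $J_j$ points of $Q$ satisfy $|T(X_i)|\ge R^{-j}|T(t)|=R^{-j}|v(t)|$. By \eqref{eq:gamma}, one of them has $v(X_i)^2\le8^{dj}[v]_x^2/J_j\le C36^{dj}h(x)[v]_x^2$. Therefore
\begin{align*}
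\omega(t)|v(t)|&\le2^a2^{-a(j-k)}R^j\Big(C6^{dj}h(x)^{1/2}[v]_x+\sup_Q|v-T|\Big)\\
&\le C2^{ak}h(x)^{1/2}[v]_x+v^*/2 .
\end{align*}
Take the supremum over $t$, and use $\omega=1$ on $B_k$.
\end{proof}

The operator $G$ is almost surely invertible, because nonzero elements of $V_N$ vanish only on null sets. Put
\[
\lambda(x)=\la\phi_x,(nG)^{-1}\phi_x\ra=\sup_{v\in V_N\setminus\{0\}}\frac{v(x)^2}{\sum_iv(X_i)^2}.
\]
Then $\tr(nG)^{-1}=\int\lambda\,d\mu$. For large $C_0$, Lemmas~\ref{le:prob} and~\ref{le:local}, Minkowski's inequality and \eqref{eq:h} give
\begin{equation}\label{eq:lambda}
\E A^{6\rho(x)}\le2,\qquad\E\lambda(x)^6\le Ch(x)^6,\qquad\E\big(\tr(nG)^{-1}\big)^6\le C(N/n)^6 .
\end{equation}
By \eqref{eq:fubini}, $\int h(x)\mathbf 1\{X_i\in B_j(x)\}\,d\mu(x)\le4^{d(j+1)}/n$. Hence $\int h(x)[v]_x^2\,d\mu(x)\le C\la Gv,v\ra$. Lemma~\ref{le:local} and the Cauchy--Schwarz inequality now yield
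\begin{equation}\label{eq:L1}
\|v\|_1^2\le C\la Gv,v\ra\int A^{\rho}\,d\mu,\qquad v\in V_N .
\end{equation}

The next lemma shows that large leverages and large residuals seldom occur together.

\begin{lemma}\label{le:resample}
Let $2\le q\le6$. Fix a bounded function $y$ and $v_0\in V_N$, and let $U\in V_N$ solve
\begin{equation}\label{eq:normal}
\sum_i(y-U)(X_i)\,v(X_i)=\la v_0,v\ra\qquad\text{for all }v\in V_N .
\end{equation}
Then $w=y-U$ satisfies
\[
\E\int\min(1,\lambda)\,|w|^q\,d\mu\le C\frac{K_N}n\big(\E\|w\|_q^q+\E|w(X_1)|^q\big).
\]
\end{lemma}

\begin{proof}
1) If $\rho(x)=0$, then $\lambda(x)\le AK_N/n$. It remains to bound $\int\E[\mathbf 1\{\rho(x)\ge1\}|w(x)|^q]\,d\mu(x)$.

2) Fix $x$ and $\ell\ge1$. Let $B=B_{\ell+1}$, $\cI=\{i:X_i\in B\}$ and $s=|\cI|=\beta n\mu(B)$. Form a design $X'$ by redrawing the points with index in $\cI$ independently from $\mu(\cdot\,|B)$. It has the same law as $X$. Let $w'$ be its residual function. Testing the two equations \eqref{eq:normal} with $v=w'-w\in V_N$ gives
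\[
\sum_iv(X_i)^2=\sum_{i\in\cI}\big[w'(X_i)v(X_i)-w'(X_i')v(X_i')\big]\le Y\sup_B|v|,
\]
where $Y=\sum_{i\in\cI}(|w'(X_i)|+|w'(X_i')|)$. On $\{\rho(x)=\ell\}$, Lemma~\ref{le:local} and $h\le1$ give $\sup_B|v|\le A^{\ell+1}Y$. On this event, therefore,
\[
|w(x)|^q\le C^\ell s^q\Big(|w'(x)|^q+\frac1s\sum_{i\in\cI}|w'(X_i)|^q+\frac1s\sum_{i\in\cI}|w'(X_i')|^q\Big).
\]

3) Enlarge the event to ``level $\ell$ is bad and level $\ell+1$ is full''. Given $\cI$ and $X'$, the points $X_i$ with $i\in\cI$ are i.i.d.\ with law $\mu(\cdot\,|B)$, and they alone decide whether level $\ell$ is bad. We apply Lemma~\ref{le:prob}, conditioning also on $X_i$ in the $i$th term of the middle sum. By \eqref{eq:gamma}, $s^qe^{-c\beta\ell\gamma_\ell}\le C^\ell e^{-c\ell\gamma_*/3}$. Also $s\ge n\mu(B)/2$. Since $X'$ has the law of $X$, the expectation $\E[\mathbf 1\{\rho(x)=\ell\}|w(x)|^q]$ is at most
\[
C^\ell e^{-c\ell\gamma_*/3}\;\E\Big[|w(x)|^q+\frac1{\mu(B)}\int_B|w|^q\,d\mu+\frac{\mathbf 1_B(X_1)}{\mu(B)}|w(X_1)|^q\Big].
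\]

4) Integrate in $x$, using \eqref{eq:fubini}. For large $\gamma_*$ we have $\sum_{\ell\ge1}C^\ell e^{-c\ell\gamma_*/3}\le C/\gamma_*\le CK_N/n$.
\end{proof}

\begin{lemma}\label{le:loo}
Let $y$ be bounded, and let $U$ solve \eqref{eq:normal} with $v_0=nPy$. Let $U^{(i)}$ solve the same equation with the $i$th summand removed, and put $r_i=(y-U^{(i)})(X_i)$. For $q\in\{2,3,\frac72,6\}$,
\[
\E|U(X_1)|^q+\E\|U^{(1)}\|_q^q\le C\frac{K_N}n\|y\|_q^q,\qquad\E|r_1|^q\le C\|y\|_q^q .
\]
Moreover, $\E U^{(1)}=-P\varphi$ for a function $\varphi$ with $\|\varphi\|_1\le C(N/n)\|y\|_3$.
\end{lemma}

\begin{proof}
1) All moments below are finite by \eqref{eq:lambda}. Subtracting the two equations gives
\begin{equation}\label{eq:loo}
U-U^{(i)}=r_i\,(nG)^{-1}\phi_{X_i}.
\end{equation}
Thus $(U-U^{(i)})(X_j)=H_{ji}r_i$, where $H_{ji}=\la\phi_{X_j},(nG)^{-1}\phi_{X_i}\ra$. The matrix $H$ is an orthogonal projection, so $\sum_iH_{1i}^2=H_{11}$. Also $H_{11}\le\min(1,\lambda^{(1)}(X_1))$, where $\lambda^{(1)}$ is computed without $X_1$.

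2) Put $Z=\E H_{11}|r_1|^q$. We apply Lemma~\ref{le:resample} to the design without $X_1$. Since $(y-U^{(1)})(X_2)=(1-H_{22})r_2+H_{21}r_1$, it gives
\[
Z\le C(K_N/n)\,\E|r_1|^q .
\]

3) Let $\E_i$ denote expectation given $X_1,\dots,X_i$. For $i\ge2$ the variable $U^{(i)}(X_1)$ does not depend on $X_i$. So the $i$th martingale difference of $U(X_1)$ is $(\E_i-\E_{i-1})\Delta_i$, where $\Delta_i=H_{1i}r_i$. Burkholder's inequality \cite{Burkholder} bounds the $L^q$ norm of a martingale by a constant times that of its square function. Stein's inequality \cite[Chapter~IV]{Stein} states that $\E(\sum_i(\E_i\Delta_i)^2)^{q/2}\le C_q\E(\sum_i\Delta_i^2)^{q/2}$ for any filtration. Together they give
\[
\E|U(X_1)-\E_1U(X_1)|^q\le C\,\E\Big(\sum_iH_{1i}^2r_i^2\Big)^{q/2}\le C\,\E\sum_iH_{1i}^2|r_i|^q=CZ .
\]
The last two steps use Jensen's inequality and exchangeability. Further, $\E|(U-U^{(1)})(X_1)|^q\le Z$, and $\E_1U^{(1)}(X_1)=\bar U(X_1)$ with $\bar U=\E U^{(1)}$. Hence
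\[
\E|U(X_1)|^q+\E\|U^{(1)}\|_q^q\le C\big(Z+\|\bar U\|_q^q\big).
\]

4) Taking expectations in \eqref{eq:normal} gives $\E\,U(X_1)v(X_1)=0$ for all $v\in V_N$. So $\bar U=-P\varphi$, where $\varphi(x)=\E[H_{11}r_1\,|\,X_1=x]$. By \eqref{eq:lambda}, $|\varphi|\le Ch\bar r$, where $\bar r(x)^q=\E[|r_1|^q\,|\,X_1=x]$. We claim that
\[
\|\bar U\|_q\le C(K_N/n)\|\bar r\|_q .
\]
This follows from (F1) and \eqref{eq:h}, except for the Legendre system with $q=6$. In that case $\|v\|_\infty\le K_N^{1/2}\|v\|$ on $V_N$ gives
\[
\|P\varphi\|_6\le K_N^{1/3}\|\varphi\|\le CK_N^{1/3}\|h\|_3\|\bar r\|_6,
\]
and the last bound in \eqref{eq:h} applies.

5) By steps 2--4,
\[
\E|U(X_1)|^q+\E\|U^{(1)}\|_q^q\le C\frac{K_N}n\E|r_1|^q\le C\frac{K_N}n\big(\|y\|_q^q+\E\|U^{(1)}\|_q^q\big).
\]
For large $C_0$ the last term is absorbed on the left, which proves the moment bounds. Finally, take $q=3$ and use $\|\varphi\|_1\le C\|h\|_{3/2}\|\bar r\|_3$.
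\end{proof}

We use Lemma~\ref{le:loo} in two ways. For $y=g\in V_N$ we have $U=g-G^{-1}g$. For $y=e_N$ we have $U=u_e$, and with $n+1$ points $U^{(1)}$ has the law of $u_e$. For bounded $f$ and the same values of $q$, this gives
\begin{gather}
\E|(G^{-1}g-g)(X_1)|^q\le C\frac{K_N}n\|g\|_q^q,\qquad\E\|u_e\|_q^q\le C\frac{K_N}n\|e_N\|_q^q,\label{eq:two}\\
|\E\la g,u_e\ra|\le C\frac Nn\|g\|_\infty\|e_N\|_3 .\label{eq:bias}
\end{gather}

\begin{lemma}\label{le:cheb}
For the Chebyshev system, let $f$ be bounded, $g\in V_N$ and $N\le n^{1-\delta}$. Then, with $C=C(d,\delta)$,
\[
\Big|\E\la g,u_e\ra+\frac1n\la k_Ng,e_N\ra\Big|\le C\|g\|_\infty\|e_N\|_\infty\frac N{nM}\,n^{-\delta/2}.
\]
\end{lemma}

\begin{proof}
1) By homogeneity let $\|g\|_\infty=\|e_N\|_\infty=1$. Put $k=\lceil6/\delta\rceil$ and $\xi=Gu_e$. Then
\[
\la g,u_e\ra=\sum_{j<k}\la(I-G)^jg,\xi\ra+\la(I-G)^kg,u_e\ra .
\]
The bound \eqref{eq:chernoff} with $t=n^{-\delta/3}$ and the bound $\|G-I\|\le K_N$ give $\E\|I-G\|^{2k}\le Cn^{-4}$. By \eqref{eq:two}, the mean of the last term is $O(n^{-2})$. The terms $j=0$ and $j=1$ have means $0$ and $-\la k_Ng,e_N\ra/n$.

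2) Write $\phi(x,x')=\la\phi_x,\phi_{x'}\ra$. Let $j<k$, and let the indices $i_0,\dots,i_j$ take $W$ distinct values. We claim that
\begin{equation}\label{eq:chain}
\big|\E\,e_N(X_{i_0})\,\phi(X_{i_0},X_{i_1})\cdots\phi(X_{i_{j-1}},X_{i_j})\,g(X_{i_j})\big|\le C\,\frac{N^{j+1-W}}M(\ln M)^{dk}.
\end{equation}
Extend all functions evenly and take the angles $\theta=\pi x$ uniform on $(\R/2\pi\mathbb Z)^d$. With the Dirichlet kernel $\mathsf D(\theta)=\sum_{|m|<M}e^{im\theta}$,
\begin{equation}\label{eq:images}
\phi(\theta,\theta')=\prod_{l=1}^d\tfrac12\big[\mathsf D(\theta_l-\theta_l')+\mathsf D(\theta_l+\theta_l')\big],\qquad|\mathsf D|\le2M,\quad\|\mathsf D\|_1\le C\ln M .
\end{equation}
The chain is a connected graph with $W$ vertices and $j$ edges, loops and multiple edges allowed. Fix a spanning tree; it leaves out $j+1-W$ edges. By \eqref{eq:images}, the expectation is an average of integrals in which each edge carries a difference or a sum of angles in each coordinate. The functions $g$, $e_N$ and $\mathsf D$ are even in each variable. So we may change the signs of variables until all tree edges carry differences.

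If all other edges now carry differences in all coordinates, the product of kernels is invariant under a common shift of the vertices. Averaging over this shift gives zero, since $g$ and $e_N$ have disjoint spectra.

Otherwise some edge carries a sum in some coordinate. In that coordinate, this sum and the $W-1$ tree differences are independent uniform angles. The mean absolute value of the product of its kernels is thus at most $\|\mathsf D\|_1^W(2M)^{j-W}$. Each other coordinate contributes at most $\|\mathsf D\|_1^{W-1}(2M)^{j+1-W}$. This proves \eqref{eq:chain}.

3) Let $2\le j<k$. Both $G-I$ and $\xi$ are means of centered i.i.d.\ terms. So $\E\la(G-I)^jg,\xi\ra$ is $n^{-j-1}$ times a sum over the tuples $(i_0,\dots,i_j)$ in which no index occurs just once. These tuples have $j+1-W\ge2$, and for each $W$ there are at most $Cn^W$ of them. Multiplying out the factors $\phi_{X_i}\otimes\phi_{X_i}-I$ gives $2^j$ chains as in \eqref{eq:chain}, obtained by deleting positions. A deletion does not increase $j+1-W$. The total is therefore at most $C(N/n)^2M^{-1}(\ln M)^{dk}$, and it remains to use $N/n\le n^{-\delta}$.
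\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:main}.}
1) Let $v_*\in V_N$ be a best uniform approximation of $f$, and put $g=\Gamma v_*\in V_N$. Then $\|g-g_N\|\le\|v_*-f_N\|\le\eps_N$. Also $\|g\|_\infty\le CL$, since $\Gamma$ is a linear combination of conditional expectations. By (F1),
\[
\|e_N\|_{7/2}=\|(I-P)(f-v_*)\|_{7/2}\le C\eps_N .
\]
From \eqref{eq:lin},
\[
D|\hat S-S|\le2|\la g_N,u_\eta\ra|+2|\la g,u_e\ra|+C\big(\eps_N^2+\|u_e\|^2+\|u_\eta\|^2\big).
\]

2) By \eqref{eq:two}, $\E\la g_N,G^{-1}g_N\ra=\E(G^{-1}g_N)(X_1)^2\le C\|g_N\|^2$. With \eqref{eq:noise} and \eqref{eq:lambda} this gives
\begin{equation}\label{eq:four1}
\E\la g_N,u_\eta\ra^2\le C\sigma^2DS(1-S)/n,\qquad\E\|u_\eta\|^4\le C(\sigma_4^2N/n)^2 .
\end{equation}

3) The function $v=f_N+u_e-v_*$ is the noiseless least squares fit of $f-v_*$, so $\la Gv,v\ra\le\eps_N^2$. By \eqref{eq:L1} and \eqref{eq:lambda}, $\E\|u_e\|_1^7\le\E(\|v\|_1+\eps_N)^7\le C\eps_N^7$. Since $\|u_e\|^4\le\|u_e\|_1\|u_e\|_3^3$, H\"older's inequality and \eqref{eq:two} give
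\begin{equation}\label{eq:four2}
\E\|u_e\|^4\le\big(\E\|u_e\|_1^7\big)^{1/7}\big(\E\|u_e\|_{7/2}^{7/2}\big)^{6/7}\le C\eps_N^4 .
\end{equation}

4) Put $z=G^{-1}g$. By \eqref{eq:loo} with $y=e_N$,
\begin{equation}\label{eq:infl}
\la g,u_e-u_e^{(i)}\ra=z(X_i)\,r_i/n .
\end{equation}
The Efron--Stein inequality, H\"older's inequality, Lemma~\ref{le:loo} and \eqref{eq:two} yield
\[
\V\la g,u_e\ra\le\frac1n\E\,z(X_1)^2r_1^2\le\frac Cn\|g\|_6^2\|e_N\|_3^2\le\frac{CL^2\eps_N^2}n .
\]

5) It remains to bound the mean. By \eqref{eq:bias}, $|\E\la g,u_e\ra|\le CL\eps_NN/n$. This is the first Chebyshev bound. It also settles the Legendre case, where $N^2/n^2\le1/n$.

In the trigonometric case write $\E\la g,u_e\ra=\la\mathcal Zg,e_N\ra$, where $(\mathcal Zg)(x)=\E[(G^{-1}g)(X_1)\,|\,X_1=x]$. The space $V_N$ and the law of the design are invariant under translations, so the linear map $\mathcal Z:V_N\to L^2(\mu)$ commutes with them. It therefore sends each complex exponential to a multiple of itself. Hence $\mathcal Zg\in V_N$, and the mean is zero.

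For the second Chebyshev bound, \eqref{eq:images} gives $\|e_N\|_\infty\le C(\ln M)^d\eps_N$ and
\begin{equation}\label{eq:diag}
k_N=\prod_{l=1}^d\Big(M-\frac12+\frac{\sin(2M-1)\theta_l}{2\sin\theta_l}\Big),\qquad\|k_N-N\|_1\le C\frac NM\ln M .
\end{equation}
Since $\la g,e_N\ra=0$, we may replace $k_N$ by $k_N-N$ in Lemma~\ref{le:cheb}. This gives the stated $b$. \qed

\subsection{Proof of Theorem~\ref{th:exact}}

We return to the original coordinates. Jackson's theorem \cite{Timan} gives $\eps_N\lesssim M^{-p}$ on $\mathcal F_p$, so the upper bounds follow from Theorem~\ref{th:main}. For the lower bounds put $\eps=M^{-p}$ and $\nu=\sigma^2N/n\le1$. Choose $\ub\in\cA$ and a nonempty $\ub'\notin\cA$. Put $\Psi=\prod_{l\in\ub}\psi_1(x_l)$ and $\Psi'=\prod_{l\in\ub'}\psi_1(x_l)$. Since $G^{-1}\succeq2I-G$ and $\E G=I$, we have $\E G^{-1}\succeq I$.

1) \emph{The term $\nu^2$.} Replacing $\cA$ by its complement replaces $S,\hat S$ by $1-S,1-\hat S$. In this step we may thus assume that the range of $\Pi$ contains at least $N/4$ regressors. Take $f=\Psi'$. Then $S=0$ and $\|\Pi u_\eta\|^2\le\hat S\,(1+\|u_\eta\|)^2$. By \eqref{eq:noise}, $\E\|\Pi u_\eta\|^2\ge\nu/4$. The Cauchy--Schwarz inequality and \eqref{eq:four1} give $\ris\gtrsim\nu^2$.

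2) \emph{A perturbation.} Place $2M$ disjoint copies of a fixed smooth bump, of height $\eps$ and width $c/M$, in a fixed interior interval. Consider the coefficient vectors in $[-1,1]^{2M}$ for which the combination of bumps is orthogonal to $\psi_0,\dots,\psi_{M-1}$. A vertex of this polytope has at least $M$ coordinates equal to $\pm1$. The resulting function $e_0$ has $|e_0|\le\eps$ everywhere, and $|e_0|\ge\eps/2$ on a set of measure at least $c$. Moreover,
\begin{equation}\label{eq:der}
\|e_0^{(k)}\|_\infty\lesssim M^{k-p},\qquad0\le k\le\lceil p\rceil,
\end{equation}
so its H\"older norm of order $p$ is bounded. Fix $j\in\ub$ and put $w=e_0(x_j)\prod_{l\in\ub\setminus\{j\}}\psi_1(x_l)$. Then $w\perp V_N$ and $\Pi w=w$.

Let $g=(\Psi-\Psi')/2$. The fixed function $g\prod_{l\in\ub\setminus\{j\}}\psi_1(x_l)$ is nonzero almost everywhere. Hence $\|gw\|\ge c\eps$. We also have $\|w\|\ge c\eps$ and $\|w\|_\infty\le C\eps$. These constants depend only on $d$.

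3) \emph{The term $\eps^4$.} Take $f=\Psi'+w$, so that $S\ge c\eps^2$. Theorem~\ref{th:exp}, applied to the pair $\Psi',\hat f$, gives $\hat S\le\|u\|^2$. By \eqref{eq:two} and \eqref{eq:four1}, $\E\hat S\le C\eps^2K_N/n+C\nu$. For large $C_0$ it follows that $\ris^{1/2}\ge c\eps^2/2-C\nu$. With step~1 we obtain $\ris\gtrsim(\eps^2+\nu)^2$.

4) \emph{The terms of order $1/n$.} Take $f=\Psi+\Psi'+w$. Then $e_N=w$, $D\lesssim1$ and $\|g_N-g\|\lesssim\eps^2$. By \eqref{eq:lin}, \eqref{eq:four1}, \eqref{eq:four2} and step~3,
\begin{equation}\label{eq:reduce}
\E\la g,u_e\ra^2+\E\la g,u_\eta\ra^2=\E\la g,u\ra^2\lesssim\ris+(\eps^2+\nu)^2\lesssim\ris .
\end{equation}
By \eqref{eq:noise}, the second term on the left is at least $\sigma^2/(2n)$.

For the first term put $Y=\sum_i(gw)(X_i)$, so that $\E Y^2=n\|gw\|^2$. The variable $(gw)(X_1)$ is centered and independent of $u_e^{(1)}$. By \eqref{eq:infl}, and by Lemma~\ref{le:loo} and \eqref{eq:two} with $q=2$,
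\[
\E\,Y\la g,u_e\ra=\E\,z(X_1)\,r_1\,(gw)(X_1)\ge\|gw\|^2-C(K_N/n)^{1/2}\eps^2\ge\tfrac12\|gw\|^2
\]
for large $C_0$. The Cauchy--Schwarz inequality gives $\E\la g,u_e\ra^2\ge\|gw\|^2/(4n)\ge c\eps^2/n$. Thus $\ris\gtrsim\cB$ for all three systems.

5) \emph{The Chebyshev term.} Note that $\cB'=(\eps N/(nM))^2$. If $M$ or $n$ is bounded, then $\cB'\lesssim\eps^2/n$. So let $n$ be large and $M\ge2s+3$, where $s=\lceil p\rceil$. We redefine $e_0$, and $w$ with it, by
\[
e_0(\cos\theta)=\eps\cos\theta\,\sin^{2s+1}\theta\,\sin(2M-1)\theta .
\]
This is a cosine polynomial with odd frequencies of at least $2M-2s-3\ge M$. So $e_0$ is odd and orthogonal to $\psi_0,\dots,\psi_{M-1}$. Each application of $d/dx=-(\sin\theta)^{-1}d/d\theta$ costs at most two powers of $\sin\theta$ and a factor $O(M)$. Hence \eqref{eq:der} holds, and so does \eqref{eq:reduce}.

The function $k_N$ is even in each $x_l$, while $\Psi'w$ is odd in at least one. Thus $\la k_N\Psi',w\ra=0$. By \eqref{eq:diag}, $\la k_N\Psi,w\ra$ is a product of univariate integrals. Those with $l\ne j$ equal $M$ or $M+\frac12$. The remaining one equals
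\[
\frac\eps{\sqrt2\,\pi}\int_0^\pi\cos^2\theta\,\sin^{2s}\theta\,\sin^2\big((2M-1)\theta\big)\,d\theta\gtrsim\eps .
\]
So $\la k_Ng,w\ra\gtrsim\eps N/M$. For large $n$, Lemma~\ref{le:cheb} gives $|\E\la g,u_e\ra|\gtrsim\eps N/(nM)$, and \eqref{eq:reduce} yields $\ris\gtrsim\cB'$. \qed

\end{document}
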